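# Long-Run Values of Bounded-Parameter POMDPs: Every Positive Lower Semicomputable Function Occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-parameter POMDP (BPOMDP) specifies its probabilities by intervals. The reward-loss bound of Ni and Liu degenerates as the discount factor tends to one. We characterize the values that arise in this limit when the imprecise parameters are the biases of $d$ two-outcome distributions, ranging over a closed rational box in $(0,1)^d$, and all other parameters are rational. A function from the box to $[0,1]$ is the long-run value of such a model if and only if it is lower semicomputable and is either positive everywhere or identically zero. For goal-reaching problems, the worst-case value as a function of the intervals obeys just one further condition, monotonicity. In particular, the long-run value can be discontinuous almost everywhere.

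We then study reward loss per step under imprecision that preserves zero probabilities. At every fixed POMDP, the loss of pessimistic planning vanishes with the imprecision, uniformly in the discount factor. Optimistic planning, and planning for a guessed model, can lose almost everything however narrow the intervals are. For one fixed model with a single unknown probability, the best achievable average loss tends to zero, but no computable rate bounds it for all discount factors.

## Introduction

The probabilities in a partially observable Markov decision process (POMDP) are usually estimated. Ni and Liu (2008) introduced the BPOMDP to describe what is then known: an interval for each parameter. Their ULVI algorithm replaces the range of possible values of a policy tree by one representative. The approach rests on the expectation that narrow intervals cause a small loss of reward.

They proved this for a fixed discount factor $\gamma$. Measured per step, their bound is of order $\delta_R+\eta/(1-\gamma)$, where $\delta_R$ and $\eta$ are the imprecision of the rewards and of the probabilities. They observed that the bound is weak for $\gamma$ near one, and asked for a better one.

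Some dependence on $\gamma$ is unavoidable if the intervals leave it open whether a transition is possible, since a small leak into a trap eventually drains all the probability. The substantial case is that in which the possible transitions are known and only their probabilities are uncertain. With full observation, this case is benign: the long-run value is a maximum of finitely many rational functions of the parameters. With partial observation, the value was known to be lower semicontinuous, approximable from below, and sometimes discontinuous (Chatterjee, Saona, and Ziliotto 2022). This left room for the hope that the bad parameters are exceptional.

In this paper, we show that the known properties are essentially the only ones. We consider models in which $d$ two-outcome distributions, called coins, have biases in a closed rational box inside $(0,1)^d$. Every positive lower semicomputable function from the box to $[0,1]$ is exactly the long-run value of such a model (Theorem 1). Each bias occurs in only one row of the model, so no parameters are tied together, and no observations are needed. Theorem 2 gives the corresponding characterization of worst-case values for goal-reaching problems.

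We also answer the question about reward loss in the following sense. When zero probabilities are preserved, a vanishing bound free of $\gamma$ exists at each POMDP for pessimistic planning (Theorem 3). In general there is none for optimistic planning or for planning with a guessed model (Theorem 4). No planning method has such a bound in computable form, even for one fixed model and on average over its single unknown probability (Theorem 5).

## Related Work

Interval models were studied by Givan, Leach, and Dean (2000) under full observation, and by Itoh and Nakamura (2007) and Ni and Liu (2008) under partial observation. Recent work relates robust POMDPs to partially observable stochastic games (Latha et al. 2026) and measures the sensor error that a given policy tolerates (Kraske et al. 2026). Under full observation, continuity of the value under relative perturbations, uniformly in $\gamma$, is known even for games (Solan 2003).

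The closest result is that of Chatterjee, Saona, and Ziliotto (2022). They prove that finite-state controllers approach the long-run value of any POMDP, deduce approximability from below and a one-sided continuity property, and give an example of discontinuity. The necessity part of our Theorem 1 is essentially theirs, and our Theorem 3 is a short consequence of their theorem. Our main contribution is the converse. Novikov (2026) studies semicontinuity with respect to a different parameter, the stage duration.

Our construction borrows from undecidability proofs for probabilistic automata. The test for equality of two counts is due to Freivalds (1981). Condon and Lipton (1989) used it to check computations, and Madani, Hanks, and Condon (2003) transferred the result to planning. Amplification of rare events by restarting also appears in Gimbert and Oualhadj (2010). The idea of routing all random choices through one transition comes from Fijalkow, Gimbert, and Oualhadj (2011) and Fijalkow et al. (2014). These constructions separate a high value from a low one. Here a prescribed value must be attained exactly, at all parameters at once, including values arbitrarily close to one. The additional tools are tests of the interval endpoints and a chain of certificates in which no error can gain more than it costs.

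Theorem 1 is also analogous to results on Bernoulli factories, which ask which functions of an unknown bias can be simulated (Keane and O'Brien 1994). For finite automata without a controller, the functions obtained are rational (Mossel and Peres 2005).

## POMDP Overview

A POMDP $M=\langle S,A,\Omega,T,O,R\rangle$ has finite sets of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,o)$, and rewards $R(s,a)\in[0,1]$. A *row* is one of the distributions $T(s,a,\cdot)$ or $O(s',a,\cdot)$. The POMDP is *blind* if $|\Omega|=1$.

A policy $\pi$ is an infinite policy tree, with actions at the nodes and observations on the arcs. In a blind POMDP it is a sequence of actions. For an initial belief $b$, we measure value per step:

$$V_\gamma(\pi,b)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad V^*_\gamma(b)=\max_\pi V_\gamma(\pi,b).$$

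The *loss* of $\pi$ is $V^*_\gamma(b)-V_\gamma(\pi,b)$, which lies in $[0,1]$.

A *controller* is a policy given by a finite graph, with an action at each node and a successor node for each observation. We use the following published result.

**Fact** (Rosenberg, Solan, and Vieille 2002; Venel and Ziliotto 2016; Chatterjee, Saona, and Ziliotto 2022). *For every POMDP and every $b$, the long-run value $\lim_{\gamma\to1}V^*_\gamma(b)$ exists. It equals the supremum over controllers $C$ of the expected long-run average reward $g(C,b)=\lim_{\gamma\to1}V_\gamma(C,b)$.*

## Bounded-Parameter POMDP Model

### Framework

A BPOMDP $\tilde M$ is the set of all POMDPs whose parameters lie in given closed intervals. As in the modified value iteration of Ni and Liu, different nodes of a policy may be evaluated with different members of $\tilde M$. The *lower value* and *upper value* of $\pi$ are the infimum and supremum of its value over all assignments of members to nodes.

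For given $\gamma$ and $b$, a *pessimistic policy* maximizes the lower value and an *optimistic policy* maximizes the upper value. Both exist, because the set of policies is compact and nodes at depth $t$ or more contribute at most $\gamma^t$.

Fix a closed box $B\subset(0,1)^d$ with rational corners. A *coin family* is a POMDP with a designated initial state, in which $d$ rows have the form $(\theta_i,1-\theta_i)$ on two fixed outcomes and all other parameters are rational. We write $v(\theta)$ for its long-run value at $\theta\in B$. Each sub-box $I=\prod_i[l_i,u_i]\subseteq B$, possibly a single point, defines a BPOMDP $\tilde M_I$. We identify $I$ with the vector

$$z(I)=(u_1,\,1-l_1,\,\dots,\,u_d,\,1-l_d).$$

These vectors form a compact rational polytope $Z\subset(0,1)^{2d}$. Moreover, $I\subseteq I'$ holds exactly when $z(I)\le z(I')$ coordinatewise.

A *goal family* is a coin family with reward one in an absorbing goal state and zero elsewhere. The value of a policy is then $\mathbb E\gamma^\tau$, where $\tau$ is the time at which the goal is reached. Let $v^-_t(I)$ be the maximum over policies of the minimum over assignments of $\Pr(\tau\le t)$. Since

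$$\gamma^t\Pr(\tau\le t)\le\mathbb E\gamma^\tau\le\Pr(\tau\le t)+\gamma^t,$$

the lower value of a pessimistic policy for $\tilde M_I$ increases, as $\gamma\to1$, to

$$v^-(I)=\sup_t v_t^-(I). \tag{1}$$

We call this the *worst-case value*. Clearly $v^-(\{\theta\})=v(\theta)$.

A function $F$ on a compact rational polytope is *lower semicomputable* if an algorithm lists pairs $(q,E)$, with $q$ rational and $E$ an open rational box, such that $F(z)>q$ holds exactly when $z\in E$ for some listed pair $(q,E)$. Such a function is lower semicontinuous, so it attains its minimum. Examples include all computable continuous functions and the indicator of any enumerable union of open rational boxes. We will use Tarski's theorem that first-order statements about real polynomial inequalities with rational coefficients are decidable.

### The Long-Run Value Functions

**Theorem 1** *For $f:B\to[0,1]$, the following are equivalent:*

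*(a) $f=v$ for some coin family;*

*(b) $f$ is lower semicomputable, and is either positive everywhere or identically zero;*

*(c) $f=v$ for some blind goal family.*

**Theorem 2** *A function $F:Z\to[0,1]$ is the worst-case value of some goal family if and only if it is lower semicomputable, is nonincreasing under inclusion of boxes, and is either positive everywhere or identically zero. The family can be taken to be blind.*

We prove necessity here and reduce the rest to one construction, which occupies the next section.

*Proof that (a) implies (b).* A controller $C$ and the POMDP together form a finite Markov chain whose transition graph does not depend on $\theta\in B$. Its absorption probabilities, and the stationary distributions of its recurrent classes, solve linear systems that are nonsingular throughout $B$. Hence $g(C)$ is a rational function of $\theta$ with no pole in $B$, and it can be computed from $C$.

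List all pairs $(q,E)$ for which some $C$ has $g(C)>q$ on $E\cap B$. By the Fact, this list shows that $v$ is lower semicomputable. Finally, $g(C)>0$ exactly when a reachable recurrent class contains a positive reward, and this does not depend on $\theta$. □

*Proof of necessity in Theorem 2.* For a fixed policy, $\Pr(\tau\le t)$ is affine in each bias at each node, so its minimum is attained at interval endpoints. Thus $v_t^-$ is a maximum of minima of finitely many computable polynomials in $z(I)$. By (1), $v^-$ is lower semicomputable. Monotonicity is immediate.

If $v^-$ is positive somewhere, then some finite path leads to the goal. Playing its actions reaches the goal with probability bounded away from zero under every assignment from $B$. So $v^-$ is positive everywhere. □

*Proof of the rest of Theorem 1, given Theorem 2.* Assume (b), and put $F(I)=\min_{\theta\in I}f(\theta)$. This function is nonincreasing, and it is positive everywhere or identically zero.

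By compactness, $F(I)>q$ holds exactly when finitely many of the boxes listed with $q$ cover $I$. The same boxes then cover all sub-boxes near $I$. Whether a given finite family covers every $I$ with $z(I)$ in a given rational box is decidable, so $F$ is lower semicomputable.

Theorem 2 now gives a blind goal family with $v(\theta)=F(\{\theta\})=f(\theta)$. This is (c), and (c) trivially implies (a). □

## The Construction

A family with an unreachable goal realizes the zero function. We therefore fix a positive, nonincreasing, lower semicomputable $F$. It is convenient to work with the odds

$$\Phi=F/(1-F)\in(0,\infty].$$

Fix positive integers $c_1,c_2$ with $c=c_1/c_2<\min\Phi$.

The agent will use its actions to write certificates that $\Phi$ is large. We first define the certificates, then score them by weighted automata, and finally build a POMDP that turns scores into probabilities.

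### Certificates

A *claim* is a tuple of natural numbers $(j,k,k',a_1,b_1,\dots,a_{2d},b_{2d})$ with $k+k'\ge1$. Its *ratio* is

$$r=\frac{k+2k'}{k+k'}\in[1,2].$$

The claim *applies at* $z$ if $2^{a_t}z_t^{b_t}\le1$ for every $t$. It is *true* if $\Phi(z)>c\,2^jr$ at every $z\in Z$ at which it applies.

The true claims are recursively enumerable. Indeed, the set at which a claim applies is compact, and $\Phi>c\,2^jr$ is equivalent to $F>q$ for a computable rational $q$. So a claim is true exactly when finitely many boxes listed with $q$ cover that set, and each proposed finite cover can be checked.

Consider words over an alphabet that contains letters $\mathrm{inc}_e$, $\mathrm{dec}_e$ and $\mathrm{zero}_e$ for each of finitely many counters $e$. For each $e$, cut the word after every occurrence of $\mathrm{zero}_e$. Each piece that ends in $\mathrm{zero}_e$ gives a *counter pair* $(m,m')$, consisting of its numbers of $\mathrm{inc}_e$ and $\mathrm{dec}_e$. The word is *valid* if $m=m'$ in all its counter pairs.

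The alphabet also contains $4d+3$ output letters. The tuple of their numbers of occurrences is the tuple *stated* by the word.

**Lemma 1** *There is a regular language $L$ such that every word in $L$ states a claim, and the claims stated by the valid words in $L$ are exactly the true claims. In a word of $L$, every $\mathrm{inc}_e$ or $\mathrm{dec}_e$ is followed later by a $\mathrm{zero}_e$.*

*Proof.* By Minsky (1967), some counter machine accepts exactly the true claims. Precede it by loops that guess the input, printing the corresponding output letter with each increment. After acceptance, append $\mathrm{dec}_e^*\,\mathrm{zero}_e$ for every counter $e$.

Replace each instruction "if $e=0$ go to $p$, otherwise decrement $e$ and go to $p'$" by a choice between two branches. One executes $\mathrm{zero}_e$ and goes to $p$. The other executes

$$(\mathrm{dec}_e\,\mathrm{inc}_h)^*\ \mathrm{zero}_e\ \mathrm{dec}_h\ (\mathrm{dec}_h\,\mathrm{inc}_e)^*\ \mathrm{zero}_h$$

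and goes to $p'$, where $h$ is an auxiliary counter. Let $L$ consist of the words that follow the resulting control graph from start to finish and have $k+k'\ge1$.

Let the counters start at zero and range over all integers. A word is valid exactly when each $\mathrm{zero}_e$ occurs while counter $e$ is zero. Starting from $e\ge0$ and $h=0$, the displayed branch can be executed validly only if $e\ge1$. It then decreases $e$ by one and restores $h=0$. Hence the valid words correspond exactly to the accepting computations. □

A *certificate* is a word $W=w_1\#\cdots w_n\#$ with $n\ge1$ and all $w_i\in L$. We call the $w_i$ its *runs*; they need not be valid. Write $j_i,k_i,k_i',r_i,a_{it},b_{it}$ for the data stated by $w_i$. The *pairs of $W$* are the counter pairs of its runs, together with the *link pairs* $(j_i+1,\,j_{i+1})$ for $1\le i<n$.

The reason for using many runs is that one error in a computation can be penalized only by a constant factor. A single run must therefore not be allowed to earn arbitrarily high odds. In our scheme each run can at most double the odds, and the links tie the number of doublings to the claims.

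### Scoring Certificates

A *weighted automaton* is a finite automaton whose arcs carry a letter and a monomial in $z_1,\dots,z_{2d}$. Parallel arcs are allowed. Its value on a word is the sum, over accepting paths, of the products of the monomials.

The functions so computed include indicators of regular languages and letter counts. They are closed under sums, pointwise products, and products over the pieces of an unambiguous regular factorization. These are standard properties of rational series (Berstel and Reutenauer 2011).

For a certificate $W$, define

$$P(W)=c_1\prod_{i}(k_i+2k_i')\prod_{(m,m')}2\cdot4^{m+m'},$$

$$N(W,z)=c_2\prod_i(k_i+k_i')\prod_{(m,m')}\bigl(16^m+16^{m'}\bigr)\prod_{i,t}\bigl(1+2^{a_{it}}z_t^{b_{it}}\bigr),$$

where $(m,m')$ ranges over the pairs of $W$. Put $P=N=0$ on all other words.

Both functions are computed by weighted automata, and the automaton for $P$ has only the monomial 1. To see this, treat each counter separately, and treat the links with odd $i$ separately from those with even $i$. Each resulting product runs over nonoverlapping pieces of $W$. On a piece, each factor is a sum of letter counts or a sum of exponentials of letter counts.

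**Lemma 2** *For every $z\in Z$, the supremum of $P(W)/N(W,z)$ over all certificates $W$ is $\Phi(z)$.*

*Proof.* Let $\chi(m,m')=(4^{m-m'}+4^{m'-m})/2$. Then

$$\frac{P(W)}{N(W,z)}=\frac{c\prod_i r_i}{\prod_{(m,m')}\chi(m,m')\ \prod_{i,t}\bigl(1+2^{a_{it}}z_t^{b_{it}}\bigr)}. \tag{2}$$

We have $\chi(m,m)=1$, and $\chi(m,m')\ge2^{|m-m'|}$ for all integers $m,m'$.

*Upper bound.* Call a run *good* if it is valid and its claim applies at $z$. The contribution of run $i$ to (2), ignoring the links, is at most $r_i\le2$. If the run is not good, one of its factors in the denominator is at least 2, so its contribution is at most 1.

If no run is good, then (2) is at most $c<\Phi(z)$. Otherwise let $i$ be the last good run, and put

$$D=\sum_{h<n}|j_h+1-j_{h+1}|.$$

The links contribute at most $2^{-D}$. Since $j_1\ge0$, we also have $j_i\ge i-1-D$. Therefore

$$\frac{P(W)}{N(W,z)}\le c\,2^{i-1}r_i\,2^{-D}\le c\,2^{j_i}r_i<\Phi(z).$$

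The last inequality holds because the claim of run $i$ is true, by Lemma 1, and applies at $z$.

*Lower bound.* Take a rational $y$ with $c<y<\Phi(z)$, and write $y=c\,2^{n-1}r$ with $n\ge1$ and $r\in(1,2]$. The set $\{z'\in Z:\Phi(z')\le y\}$ is compact. By monotonicity it contains no $z'\le z$. Hence there is a vector $\zeta$, with $z_t<\zeta_t<1$ for every $t$, such that it contains no $z'\le\zeta$.

For an integer $b\ge1$, put $b_t=b$ and $a_t=\lceil b\log_2(1/\zeta_t)\rceil$. A claim with these entries applies only at points $z'\le\zeta$, where $\Phi(z')>y$.

Take $n$ such claims, with $j_i=i-1$, with $r_i=2$ for $i<n$, and with $r_n=r$. All are true, since $c\,2^{j_i}r_i\le y$. By Lemma 1 they are stated by valid runs. In the resulting certificate every $\chi$ equals 1, and

$$2^{a_t}z_t^{b}\le2(z_t/\zeta_t)^b.$$

So (2) tends to $y$ as $b\to\infty$. □

### Turning Scores into Probabilities

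Join the two automata at a common initial state $q_0$ that has no incoming arcs. We obtain an automaton with state set $Q$ and distinct states $q_+,q_-\ne q_0$. The paths labelled $W$ from $q_0$ to $q_+$ have total weight $P(W)$ and use only the monomial 1. Those from $q_0$ to $q_-$ have total weight $N(W,z)$. The construction below applies to any automaton of this form.

Besides the coins $\theta_1,\dots,\theta_d$, we use an auxiliary coin with bias $\theta_0\in(0,1)$ and one transition with a small probability $\rho$.

**Sampling an arc.** Let $\ell\ge1$ bound the number of arcs with a given source and letter, and number these arcs. For each $q\in Q$ and each letter $\sigma$, form the following finite decision tree.

1. Toss coin 0 exactly $\ell$ times. Select arc $k$ if that arc exists and toss $k$ is the only head.
2. For each occurrence of $z_{2i-1}$ in the monomial of the arc, toss coin $i$ and require heads. For each occurrence of $z_{2i}$, toss coin $i$ and require tails.
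3. If an arc was selected and all requirements were met, the leaf is the target of the arc. Every other leaf is a new symbol, *idle*.

Each arc is selected with the same probability $\lambda=\theta_0(1-\theta_0)^{\ell-1}$. Internal nodes of different trees are regarded as distinct.

**Sharing the coins.** Each coin may occur in only one row, so the nodes must take turns using it. The *script* of a letter $\sigma$ is a fixed sequence of actions. It starts with the action $\sigma$. It then goes through all internal nodes $\nu$ of the trees for $\sigma$, parents before children. For each it issues

$$\mathrm{in}_\nu,\ \mathrm{toss}_i,\ \mathrm{out}_\nu,$$

where $i$ is the coin tossed at $\nu$. The *round* for a word $W$ consists of the action *begin*, the scripts of the letters of $W$, and the action *end*.

A *position* is either a place inside a script or the symbol $\circ$, meaning "between scripts". At $\circ$, the legal actions are the letters and *end*. Inside a script, only its next action is legal. Each action $\mathrm{out}_\nu$ occurs once in all the scripts together, so it determines the position that follows it.

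The states of the POMDP are *start*, *goal*, *fail*, *coin*, *heads*, *tails*, and the pairs $(x,p)$. Here $p$ is a position, and $x$ is a state of $Q$, an internal node, or *idle*. There is one observation, and the initial state is *start*. The transitions are shown in Table 1.

| State | Action | Next state |
|---|---|---|
| start | begin | $(q_0,\circ)$ with probability $\rho$; otherwise (idle, $\circ$) |
| $(q,\circ)$, $q\in Q$ | a letter $\sigma$ | (root of the tree for $q,\sigma$; next position) |
| $(\nu,p)$ | $\mathrm{in}_\nu$, if legal at $p$ | coin |
| coin | $\mathrm{toss}_i$ | heads with probability $\theta_i$; otherwise tails |
| heads or tails | $\mathrm{out}_\nu$ | (matching child of $\nu$; position after $\mathrm{out}_\nu$) |
| $(x,\circ)$ | end | goal if $x=q_+$; fail if $x=q_-$; otherwise start |
| $(x,p)$ | any other legal action | ($x$; next position) |
| goal or fail | any | unchanged |
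| all remaining cases | | fail |

Table 1: The transitions of the goal family

The state *coin* remembers nothing, so an agent could use it to move probability to the wrong place. The idle branch created by *begin* prevents any profit from this. It carries most of the probability and checks the script throughout the round.

**Lemma 3** *Suppose that $P$ is not identically zero, and let*

$$G(I)=\sup_{W:P(W)>0}\frac{P(W)}{P(W)+N(W,z(I))}.$$

*For any fixed $\theta_0\in(0,1)$ and $0<\rho\le G(I)$, the model of Table 1 has $v^-(I)=G(I)$.*

*Proof.* Play the round for $W$ from *start*. Paths to $q_+$ use only coin 0, so under every assignment the goal is reached with probability

$$p_+=\rho\lambda^{|W|}P(W).$$

The probability of failure is at most

$$p_-=\rho\lambda^{|W|}N(W,z(I)).$$

The remaining probability returns to *start*.

Each toss action in a round serves one known node $\nu$. We may therefore assign bias $u_i$ when that node requires heads and $l_i$ when it requires tails. This *extreme assignment* makes the probability of failure exactly $p_-$.

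For the lower bound, repeat the round for a word $W$ with $P(W)>0$. Under every assignment, the goal is reached within $k$ rounds with probability at least

$$\bigl(1-(1-p_+)^k\bigr)\frac{p_+}{p_++p_-}.$$

By (1), $v^-(I)\ge G(I)$.

For the upper bound, take any action sequence, and use the extreme assignment as long as the sequence follows the rules. Suppose that probability $m$ remains at *start* after some number of complete rounds. Each round satisfies $p_+\le G(I)(p_++p_-)$. The probability already at the goal is therefore at most $G(I)(1-m)$. This settles the cases of infinitely many complete rounds and of a legal round that never ends.

Otherwise, consider the first violation of the rules, with $m$ taken after the last complete round before it. If the next round does not open with *begin*, all the remaining probability fails. If it does, then probability $(1-\rho)m$ enters the idle branch, stays there, and fails at the violation. Whatever happens later, the goal is reached with total probability at most

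$$G(I)(1-m)+\rho m\le G(I).\qquad\square$$

*Proof of sufficiency in Theorem 2.* By Lemma 2, $G=F$. Apply Lemma 3 with $\theta_0=1/2$ and a rational $\rho$ satisfying $0<\rho<\min F$. □

### Consequences

**Corollary** *Let $B\subset(0,1)$ be a closed rational interval of positive length. Blind goal families with one coin exist with each of the following properties.*

*(a) The value $v$ is discontinuous at almost every point of $B$.*

*(b) The set $\{\theta:v(\theta)=1\}$ is any prescribed $B\cap\bigcap_{n\ge1}U_n$, where the $U_n$ are uniformly enumerable unions of open rational intervals. No other sets occur.*

*(c) The value is $v\equiv1$, while $v^-([l,u])=1-\omega(u-l)$. Here $\omega:[0,1]\to[0,1)$ is any prescribed nondecreasing function with $\omega(0)=0$ and $1-\omega$ lower semicomputable.*

*Proof.* For (b), apply Theorem 1 to

$$f=\tfrac12+\sum_{n\ge1}2^{-n-1}\mathbf 1_{U_n}.$$

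Conversely, $\{v=1\}=\bigcap_n\{v>1-1/n\}$ always has the stated form.

For (a), let $U_n$ contain all rationals and have measure at most $2^{-n}$. Then $f=1$ on a dense set and $f<1$ almost everywhere.

Part (c) is an instance of Theorem 2. □

The example in (a) does not rely on a coincidence among precise parameters. Its only nondeterministic rows are those of $\rho$, $\theta_0$ and $\theta_1$. By Lemma 3, its value is $f(\theta_1)$ for all $\rho\in(0,1/2]$ and $\theta_0\in(0,1)$. So the value is discontinuous almost everywhere on an open subset of the POMDPs with that transition graph.

## The Bounds of Reward Loss

### Pessimistic Planning

Call $\tilde M$ *$\epsilon$-tight around* $M$ if $M\in\tilde M$ and every member of $\tilde M$ satisfies, entrywise,

$$e^{-\epsilon}T\le T'\le e^\epsilon T,\qquad e^{-\epsilon}O\le O'\le e^\epsilon O,\qquad |R'-R|\le\epsilon.$$

**Theorem 3** *For every POMDP $M$ and $\delta>0$ there is an $\epsilon>0$ with the following property. For every $\gamma\in[0,1)$, every $b$, and every BPOMDP that is $\epsilon$-tight around $M$, each pessimistic policy has loss at most $\delta$ in $M$.*

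*Proof.* We first find an $m$ such that, for every $\gamma$ and $b$, some controller with at most $m$ nodes has loss at most $\delta/2$. The loss of a policy is 2-Lipschitz in $b$ for the $\ell_1$ norm. It is therefore enough to achieve loss $\delta/4$ at each of finitely many beliefs.

Fix one of them. By the Fact, a single controller achieves this for all $\gamma$ above some $\gamma_0<1$. For $\gamma\le\gamma_0$, truncate an optimal policy at a depth $t$ with $\gamma_0^t\le\delta/4$, and repeat a fixed action afterwards. This gives $m$.

Now fix $\gamma$, $b$ and such a controller $C$. Let $K$ be the transition matrix of its joint chain with $M$, on $n\le m|S|$ states, and let $\beta$ be the initial distribution. Under any assignment, the conditional law of each step lies within a factor $e^{\pm2\epsilon}$ of the corresponding row of $K$.

Allow an adversary to choose any such rows, and lower all rewards by $\epsilon$. This can only decrease the lower value. The adversary faces a fully observed discounted problem with compact action sets, so it has an optimal stationary choice $K'$.

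The normalized discounted occupation measure of $K$ is the unique stationary distribution of $\gamma K+(1-\gamma)\mathbf 1\beta$. By the Markov chain tree formula (Freidlin and Wentzell 1984), each of its entries is a ratio of sums of products of $n-1$ entries of that matrix. Replacing $K$ by $K'$ thus multiplies each occupation probability by at least $e^{-4n\epsilon}$. The lower value of $C$ is consequently at least

$$V_\gamma(C,b)-(4n+1)\epsilon.$$

The value of a pessimistic policy in $M$ is at least its own lower value, and hence at least the lower value of $C$. Taking $\epsilon=\delta/(8m|S|+2)$ completes the proof. □

### Optimistic Planning and Guessed Models

The ULVI algorithm does not maximize the lower value. It keeps upper bound vectors, and its "BGM+LUBP" strategy selects them using a guess of the true model. We show that neither optimism nor guessing has the guarantee of Theorem 3.

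Given a model from Table 1 and a rational $s\in(0,1)$, we add an *option to quit for $s$*. There is a new initial state with reward zero, and a new action *quit*. From the new state, *quit* leads to an absorbing state with reward $s$ per step, and every other action leads to *start*. Elsewhere, *quit* is treated as an illegal action.

A policy that quits earns $\gamma s$. A policy that does not quit earns at most $\gamma v(\theta)$, where $v$ is the value of the original family. The best value among the latter policies tends to $v(\theta)$ as $\gamma\to1$.

**Theorem 4** *Let $B\subset(0,1)$ be a closed rational interval of positive length, and let $\kappa\in(0,1)$ be rational.*

*(a) There is a blind family with one coin such that, for every interval $I\subseteq B$ of positive length and all $\gamma$ close enough to one, every optimistic policy for $\tilde M_I$ has loss at least $1-\kappa$ at every $\theta\in I$.*

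*(b) There are a blind family with one coin and a dense open set $U\subset B$, of relative measure at most $\kappa$, with the following property. For every guess $\theta'\in U$ and all $\gamma$ close enough to one, every policy optimal for $\theta'$ has loss at least $1-\kappa$ at every $\theta\in B\setminus U$.*

*Proof.* In both parts we add an option to quit for $s=1-\kappa/4$. Wherever $v(\theta)\le\kappa/4$, a policy that does not quit loses at least $\gamma(1-\kappa/2)$. This exceeds $1-\kappa$ when $\gamma$ is close to one.

(a) Use Table 1 with no variables $z_t$, and let the auxiliary coin $\theta_0$ be the imprecise one. Choose an integer $k$ with $1/(k+1)\le\kappa/4$. The automaton has one letter, one arc from $q_0$ to $q_+$, $k$ arcs from $q_0$ to $q_-$, and one loop at each of $q_+$ and $q_-$. Put $\rho=1/(k+1)$. By Lemma 3, $v=1/(k+1)$ for every fixed bias.

Now let the bias vary in $I=[l,u]$. The tosses for the two loops occur at different times. An assignment can therefore give the loop at $q_+$ probability $u(1-l)^{\ell-1}$, and the loop at $q_-$ the smaller probability $l(1-u)^{\ell-1}$. Under this assignment, the odds of goal against failure in a round tend to infinity with the length of the round.

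Repeating a long round shows that the best upper value tends to one as $\gamma\to1$. It eventually exceeds $s$, and then no optimistic policy quits.

(b) Let $U$ be an enumerable union of rational intervals around the rationals in the interior of $B$, with total relative length at most $\kappa$. Apply Theorem 1 to the function that equals 1 on $U$ and $\kappa/4$ elsewhere. For $\theta'\in U$ and $\gamma$ close to one, the optimal value exceeds $s$. So no optimal policy for $\theta'$ quits. □

In (b), every interval of positive length contains such a guess.

The conclusion of (b) also holds for ULVI with "BGM+LUBP", started from the zero vector and run with guess $\theta'$ for a long enough horizon. Each of its iterations returns a set that dominates the exact backup, under $\theta'$, of the previous set. By induction, its estimated value is at least the finite-horizon optimal value for $\theta'$, which eventually exceeds $s$. A tree that quits involves only precise parameters and is credited with at most $s$. It is therefore not selected.

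### Arbitrary Planning Methods

Finally, we ask how quickly the loss of the best possible method decreases. Consider a family with one coin, and draw $\theta$ uniformly from $B=[1/2,3/4]$. For $k\ge2$, a *planner* is given $\gamma$, the dyadic interval of length $2^{-k}$ that contains $\theta$, and the results of $k$ independent tosses of the coin. It outputs a policy, possibly at random. We place no computational restriction on it.

Let $\mathcal L(k)$ be the supremum over $\gamma$ of the infimum over planners of the expected loss.

**Theorem 5** *There is a fixed blind family with one coin for which $\mathcal L(k)\to0$, but for every computable rational sequence $\psi(k)\to0$ we have $\mathcal L(k)>\psi(k)$ for infinitely many $k$.*

*Proof.* Convergence holds for every family. Let the planner output a pessimistic policy for its interval. By Theorem 3, its loss at each $\theta$ tends to zero along any sequence $\gamma_k$. Choose $\gamma_k$ nearly attaining $\mathcal L(k)$, and apply dominated convergence.

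For the lower bound, number the Turing machines by $e=1,2,\dots$, and put

$$J_e=[\,1/2+2^{-e-2},\ 1/2+2^{-e-1}\,].$$

This interval has probability $2^{-e}$. If machine $e$ halts on empty input after exactly $t$ steps, divide $J_e$ into pieces of length $h=2^{-t-e-3}$. Place the interiors of the first, third, fifth, and subsequent odd-numbered pieces in a set $U$.

The function equal to 1 on $U$ and $1/3$ elsewhere is lower semicomputable. Realize it by Theorem 1, and add an option to quit for $2/3$.

Suppose that machine $e$ halts after $t\ge k$ steps. Pair each $\theta\in U\cap J_e$ with $\theta+h$, which is not in $U$. The two points lie in one dyadic interval of length $2h\le2^{-k}$, so the planner receives the same interval for both. Their laws of $k$ tosses differ in total variation by at most $kh\le1/2$. Hence, for any planner,

$$\Pr\nolimits_\theta(\text{quit})+\Pr\nolimits_{\theta+h}(\text{not quit})\ge1/2.$$

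Quitting at $\theta$ loses at least $V^*_\gamma-2/3$, with $V^*_\gamma$ evaluated at $\theta$. Not quitting at $\theta+h$ loses at least $\gamma/3$. Both bounds are independent of the planner and tend to $1/3$ as $\gamma\to1$. The set $U\cap J_e$ has probability $2^{-e-1}$, so integration gives

$$\mathcal L(k)\ge2^{-e-1}\cdot\tfrac12\cdot\tfrac13=2^{-e}/12. \tag{3}$$

Suppose that $\mathcal L(k)\le\psi(k)$ for all $k\ge k_0$, where $k_0\ge2$. Given $e$, search for a $k\ge k_0$ with $\psi(k)<2^{-e}/12$. By (3), machine $e$ either halts in fewer than $k$ steps or never halts. This would decide the halting problem. □

## Conclusions and Future Work

We have characterized the long-run values of coin families, and the worst-case values of goal families, over closed rational boxes inside $(0,1)^d$. A single imprecise probability already permits every positive lower semicomputable value function. Without further assumptions on the model, its long-run value therefore need not be continuous even at typical parameters.

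For the question raised by Ni and Liu, the choice of representative is decisive. When zero probabilities are preserved, pessimistic planning has vanishing loss at every POMDP, uniformly in the discount factor. Optimism and guessing can fail almost completely, and no method admits a general computable rate that is free of the discount factor.

These results concern the limit $\gamma\to1$ and do not determine the best bound at a fixed discount factor. We have not characterized long-run upper values. Our constructions also use many states and zero probabilities. It would be useful to know which natural restrictions on a POMDP make the $\epsilon$ of Theorem 3 computable.
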